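# Federated Learning With Missing Updates: A Short Proof of the Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning (FL) with energy harvesting devices, a local update can fail to reach the server because the device is not scheduled or its packet is lost. The main convergence theorem of Zhang, Cao, and Letaief bounds the resulting optimality gap for convex $L$-smooth losses and $K$ local steps. We give a short proof of this bound, with one necessary correction. Subtracting the accumulated aggregation error from the average model makes the whole training run telescope, and only two elementary estimates remain. The correction concerns the last term, whose coefficient is printed as $2L$. We show that the smallest valid coefficient is $K/(2L)$. Hence, the printed theorem is true exactly when $K\le 4L^2$. Our proof gives it verbatim throughout that range, and gives the optimal coefficient for all $K$ and $L$.

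## I. Introduction

Federated learning (FL) trains a shared model by alternating local stochastic gradient descent (SGD) with averaging at a server. When devices run on harvested energy and transmit over fading channels, the server averages only some of the updates, and this average is generally biased. In [1, Theorem 1], Zhang, Cao, and Letaief stated a convergence bound for this setting under arbitrary scheduling and power control. That theorem supplies the objective on which the rest of their paper is built.

Local SGD with full participation has been analyzed in detail. In [2], the authors bounded its error for convex losses whose gradients differ by a bounded amount. An analysis in two parts, a per-round progress lemma and a drift lemma, was presented in [3], and sharper rates under second-order heterogeneity were obtained in [4]. Missing updates have also received attention. The authors of [5] expressed the effect of dropouts through the cumulative aggregation error, and those of [6] treated client sampling for nonconvex losses. A decentralized, nonconvex counterpart of [1] was developed in [7].

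These works do not establish the bound in [1], and the only argument for it known to us is the original one. That argument derives a per-round progress inequality and imports the drift lemma of [3]. It then asserts, without derivation, a bound on how much aggregation increases the squared distance to the optimum. This last step is the real difficulty. The increase depends on the distance itself, which the assumptions do not bound, and the asserted estimate is false in general. In this paper, we remove the need for this step. Our results are the following.

1) We prove a convergence bound for every learning rate $\eta\le1/L$, using one telescoping sum and two short estimates. The only result quoted is the textbook co-coercivity inequality. At the learning rate of [1], we recover its first term, improve the constants in the next three, and obtain its last term with coefficient $K/(2L)$ in place of $2L$. This proves [1, Theorem 1] as printed whenever $K\le4L^2$.

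2) We show that $K/(2L)$ cannot be lowered for any $K$ and $L$. The printed theorem is therefore false whenever $K>4L^2$, so no proof can cover the remaining range.

The techniques have clear precedents. Analyzing an auxiliary sequence is the perturbed iterate method of [8], which was applied to local SGD in [9]. The closest earlier argument is the error-feedback analysis of [10], which subtracts the accumulated compression error from the iterate. We do the same with the aggregation error, although the algorithm here never feeds that error back. Our drift estimate combines the centralized reference trajectory of [11] with co-coercivity, as used in [2], [3].

Section II recalls the model. Section III states the convergence bound, Section IV determines its optimal coefficient, and Section V concludes. The proofs are in the Appendix.

*Notations:* Vectors are written in bold, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $[n]=\{1,\dots,n\}$, $|S|$ for the size of a set $S$, and $\mathbb E$ for expectation.

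## II. System Model

### A. Federated Learning Model

We work in the setting of [1]. Device $n\in[N]$ has the loss $F_n(\boldsymbol w)=\mathbb E_{\xi}[f_n(\boldsymbol w;\xi)]$ on $\mathbb R^d$. The global loss $F=\frac1N\sum_{n}F_n$ has a minimizer $\boldsymbol w^*$. Training starts from a given model $\boldsymbol w_1$ and lasts for $T$ time slots.

### B. Local Computation Model

In slot $t$, the local models start from $\boldsymbol w_{n,t}^{(1)}=\boldsymbol w_t$ and follow

$$
\boldsymbol w_{n,t}^{(k+1)}=\boldsymbol w_{n,t}^{(k)}-\eta\,\boldsymbol g_{n,t}^{(k)},\qquad
\boldsymbol g_{n,t}^{(k)}=\nabla f_n\big(\boldsymbol w_{n,t}^{(k)};\xi_{n,t}^{(k)}\big),\qquad k\in[K].
\tag{1}
$$

The local update is $\Delta\boldsymbol w_{n,t}=\boldsymbol w_{n,t}^{(K+1)}-\boldsymbol w_t$. As in [1, Appendix A], we define (1) for all $N$ devices, so the iterates of an unscheduled device exist only in the analysis. Remark 2 covers the alternative convention in which such a device stays at $\boldsymbol w_t$.

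### C. Communication Model

Let $\beta_{n,t}\in\{0,1\}$ indicate whether device $n$ is scheduled in slot $t$. A scheduled packet is lost with probability $q_{n,t}=q_{n,t}(h_{n,t},p_{n,t})$, which depends on the channel gain $h_{n,t}$ and tends to zero as the power $p_{n,t}$ grows. With $S_t$ denoting the set of devices whose packets arrive, the server sets

$$
\boldsymbol w_{t+1}=\boldsymbol w_t+\frac1{|S_t|}\sum_{n\in S_t}\Delta\boldsymbol w_{n,t},
\tag{2}
$$

or $\boldsymbol w_{t+1}=\boldsymbol w_t$ if $S_t$ is empty. The expected fraction of missing updates is

$$
\rho_t=\mathbb E\Big[1-\frac{|S_t|}{N}\Big]=\frac1N\sum_{n=1}^N\mathbb E\big[1-\beta_{n,t}(1-q_{n,t})\big].
\tag{3}
$$

For given channels and strategies, as in [1, Theorem 1], the last expectation can be omitted. Bandwidth and battery constraints only restrict the available strategies, so they play no role in the upper bound.

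The mini-batches $\xi_{n,t}^{(k)}$ of slot $t$ are drawn afresh. That is, they are mutually independent, and independent of the earlier slots together with the scheduling decisions and packet losses of slot $t$. This is implicit in [1], where transmission is governed by the channels and batteries.

## III. Convergence Analysis

In this section, we first recall the assumptions and the claim of [1]. We then state our bound and compare the two proofs.

### A. Assumptions and the Original Bound

**Assumption 1.** (Convexity and Smoothness) For all $n$, $\boldsymbol x$, and $\boldsymbol y$,

$$
0\le F_n(\boldsymbol y)-F_n(\boldsymbol x)-\langle\nabla F_n(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\le\frac L2\|\boldsymbol y-\boldsymbol x\|^2 .
\tag{4}
$$

**Assumption 2.** (Bounded Variance) For all $n$ and $\boldsymbol x$, we have $\mathbb E\,\nabla f_n(\boldsymbol x;\xi)=\nabla F_n(\boldsymbol x)$ and

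$$
\mathbb E\|\nabla f_n(\boldsymbol x;\xi)-\nabla F_n(\boldsymbol x)\|^2\le\sigma_l^2,\qquad
\|\nabla F_n(\boldsymbol x)-\nabla F(\boldsymbol x)\|\le\sigma_g .
$$

**Assumption 3.** (Bounded Stochastic Gradient) For all $n$ and $\boldsymbol x$, we have $\mathbb E\|\nabla f_n(\boldsymbol x;\xi)\|^2\le G^2$.

The quantity to be bounded is the optimality gap of the average model,

$$
\Gamma=\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K\mathbb E\big[F(\bar{\boldsymbol w}_t^{(k)})-F(\boldsymbol w^*)\big],\qquad
\bar{\boldsymbol w}_t^{(k)}=\frac1N\sum_{n=1}^N\boldsymbol w_{n,t}^{(k)} .
\tag{5}
$$

Let $D=\|\boldsymbol w_1-\boldsymbol w^*\|$. For $\eta=1/(4L\sqrt{KT})$ and a coefficient $c\ge0$, consider the inequality

$$
\Gamma\le\frac{2LD^2}{\sqrt{KT}}+\frac{\sigma_l^2}{4LN\sqrt{KT}}+\frac{\sigma_l^2}{4LT}+\frac{9K\sigma_g^2}{8LT}+\frac{c\,G^2}{\sqrt{KT}}\sum_{t=1}^T\rho_t .
\tag{6}
$$

The claim of [1, Theorem 1] is that (6) always holds with $c=2L$.

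### B. Convergence Bound

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\eta\le1/L$. Every scheduling and power control strategy satisfies*

$$
\Gamma\le\frac{D^2}{2\eta KT}+\frac{\eta\sigma_l^2}{2N}+L\eta^2\big(K\sigma_l^2+K^2\sigma_g^2\big)+2\eta KG^2\sum_{t=1}^T\Big(1-\frac tT\Big)\rho_t .
\tag{7}
$$

*In particular, for $\eta=1/(4L\sqrt{KT})$,*

$$
\Gamma\le\frac{2LD^2}{\sqrt{KT}}+\frac{\sigma_l^2}{8LN\sqrt{KT}}+\frac{\sigma_l^2}{16LT}+\frac{K\sigma_g^2}{16LT}+\frac K{2L}\cdot\frac{G^2}{\sqrt{KT}}\sum_{t=1}^T\rho_t .
\tag{8}
$$

*Thus (6) holds for every $c\ge K/(2L)$, which includes $c=2L$ when $K\le4L^2$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The proof is simpler than that of [1] in three respects.

- The squared norm that we track does not change at aggregation, so we never need to bound the distance from an iterate to $\boldsymbol w^*$.
- We bound the loss before each step, which is the quantity in (5), so the noise cross term has mean zero. The computation in [1] bounds the loss after the step, and must absorb a correlation between the noise and the new iterate.
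- The imported drift lemma is replaced by a scalar recursion, solved by a one-line induction.

**Remark 2.** Suppose that unscheduled devices are instead held at $\boldsymbol w_t$ in (5). The global models are unchanged, and each $\bar{\boldsymbol w}_t^{(k)}$ moves by at most $\eta KG\rho_t$ in expected norm. Since $F$ is $G$-Lipschitz, $\Gamma$ grows by at most $\eta KG^2\sum_t\rho_t/T$. This is no more than the amount $2\eta KG^2\sum_t t\rho_t/T$ given up in passing from (7) to (8). Hence, (8) holds under this convention too.

## IV. Optimal Coefficient

In this section, we first give a small counterexample to the printed bound. We then show that Theorem 1 yields the best possible coefficient in (6). Both constructions are valid under either convention for unscheduled devices. They use the Huber function

$$
H(x)=\begin{cases}Lx^2/2,&|x|\le1/L,\\ |x|-1/(2L),&|x|>1/L,\end{cases}
\tag{9}
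$$

which is convex and $L$-smooth, with $|H'|\le1$ and $H(x)\ge x-1/(2L)$.

### A. A Counterexample

Take $K=1$, $T=100$, $L=1/8$, and $w_1=10$. Let every $F_n$ equal $H$, with exact gradients, so that $w^*=0$, $G=1$, and $\sigma_l=\sigma_g=0$. Schedule no device. The model never moves, and $\Gamma=H(10)=6$. However, the right-hand side of (6) with $c=2L$ is $2.5+2.5=5$.

The example also locates the error. The last step marked (a) in [1, Appendix A] amounts to

$$
\sum_{t=1}^T\mathbb E\big[\|\boldsymbol w_{t+1}-\boldsymbol w^*\|^2-\|\bar{\boldsymbol w}_t^{(K+1)}-\boldsymbol w^*\|^2\big]\le G^2\sum_{t=1}^T\rho_t .
$$

Here $\eta=0.2$, so each slot contributes $10^2-9.8^2=3.96$ on the left and $1$ on the right.

### B. Exact Range of Validity

**Theorem 2.** *Fix $K\ge1$, $L>0$, and $c\ge0$. Inequality (6) holds for all $N$, $T$, initial models, strategies, and losses satisfying Assumptions 1–3 if and only if $c\ge K/(2L)$. In particular, [1, Theorem 1] is true as printed if and only if $K\le4L^2$.*

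*Proof.* See Appendix B. ∎

**Remark 3.** Scaling explains why $L$ belongs in the denominator. Multiplying all losses by $\lambda$ multiplies $L$, $G$, $\sigma_l$, and $\sigma_g$ by $\lambda$, and leaves the iterates unchanged at the prescribed learning rate. Then $\Gamma$ and every term of (8) scale by $\lambda$, whereas the printed last term scales by $\lambda^3$.

**Remark 4.** The scheduling and power control problem of [1] minimizes the last term of (6). The correction multiplies this objective by the positive constant $K/(4L^2)$, so the optimal policies are unchanged. We make no claim about the other theorems of [1].

## V. Conclusion

We have given a short proof of the convergence bound for FL with arbitrary scheduling and packet losses, by subtracting the accumulated aggregation error from the average model. The proof yields the theorem of [1] for every pair $(K,L)$ for which it is true. For the remaining pairs, we have shown that the printed statement fails and that $K/(2L)$ is the smallest coefficient that repairs it.

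## Appendix

### A. Proof of Theorem 1

By Assumption 3, all iterates have finite second moments, and Jensen's inequality gives $\|\nabla F_n\|\le G$ everywhere.

*1) Telescoping:* Define

$$
\boldsymbol\epsilon_t=\boldsymbol w_{t+1}-\bar{\boldsymbol w}_t^{(K+1)},\qquad
\boldsymbol a_t=\sum_{s<t}\boldsymbol\epsilon_s,\qquad
\boldsymbol z_t^{(k)}=\bar{\boldsymbol w}_t^{(k)}-\boldsymbol a_t-\boldsymbol w^* .
$$

Then $\|\boldsymbol z_1^{(1)}\|=D$ and $\boldsymbol z_{t+1}^{(1)}=\boldsymbol z_t^{(K+1)}$, so aggregation does not move $\boldsymbol z$.

Fix $t\in[T]$ and $k\in[K]$. Abbreviate $\boldsymbol x_n=\boldsymbol w_{n,t}^{(k)}$, $\bar{\boldsymbol x}=\bar{\boldsymbol w}_t^{(k)}$, and $\boldsymbol z=\boldsymbol z_t^{(k)}$, and set

$$
\boldsymbol m=\frac1N\sum_{n=1}^N\nabla F_n(\boldsymbol x_n),\qquad
V_t^{(k)}=\frac1N\sum_{n=1}^N\|\boldsymbol x_n-\bar{\boldsymbol x}\|^2 .
$$

Expanding around $\boldsymbol x_n$, apply the upper bound in (4) at $\bar{\boldsymbol x}$ and the lower bound at an arbitrary point $\boldsymbol y$. This gives

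$$
F_n(\bar{\boldsymbol x})\le F_n(\boldsymbol y)+\langle\nabla F_n(\boldsymbol x_n),\bar{\boldsymbol x}-\boldsymbol y\rangle+\frac L2\|\boldsymbol x_n-\bar{\boldsymbol x}\|^2 .
$$

Choose $\boldsymbol y=\boldsymbol w^*+\eta\boldsymbol m$, so that $\bar{\boldsymbol x}-\boldsymbol y=\boldsymbol z+\boldsymbol a_t-\eta\boldsymbol m$. Since $\nabla F(\boldsymbol w^*)=\boldsymbol 0$ and $L\eta\le1$, smoothness gives $F(\boldsymbol y)\le F(\boldsymbol w^*)+\frac\eta2\|\boldsymbol m\|^2$. Averaging over $n$ and using $\|\boldsymbol m\|\le G$, we obtain

$$
\begin{aligned}
F(\bar{\boldsymbol x})-F(\boldsymbol w^*)
&\le\langle\boldsymbol m,\boldsymbol z\rangle-\frac\eta2\|\boldsymbol m\|^2+G\|\boldsymbol a_t\|+\frac L2V_t^{(k)}\\
&=\frac{\|\boldsymbol z\|^2-\|\boldsymbol z-\eta\boldsymbol m\|^2}{2\eta}+G\|\boldsymbol a_t\|+\frac L2V_t^{(k)} .
\end{aligned}
\tag{10}
$$

By (1), $\boldsymbol z_t^{(k+1)}=\boldsymbol z-\eta\boldsymbol m-\frac\eta N\sum_n\big(\boldsymbol g_{n,t}^{(k)}-\nabla F_n(\boldsymbol x_n)\big)$. Given the past, the $N$ summands are independent and centered. Hence,

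$$
\mathbb E\|\boldsymbol z_t^{(k+1)}\|^2\le\mathbb E\|\boldsymbol z-\eta\boldsymbol m\|^2+\frac{\eta^2\sigma_l^2}{N}.
$$

Insert this into the expectation of (10) and average over $k$ and $t$. The squared norms telescope across all $KT$ steps, leaving

$$
\Gamma\le\frac{D^2}{2\eta KT}+\frac{\eta\sigma_l^2}{2N}+\frac GT\sum_{t=1}^T\mathbb E\|\boldsymbol a_t\|+\frac L2\max_{t,k}\mathbb E V_t^{(k)} .
\tag{11}
$$

*2) Aggregation error:* By (2), $\boldsymbol\epsilon_t=\sum_n\alpha_n\Delta\boldsymbol w_{n,t}$, where $\alpha_n=1/|S_t|-1/N$ for $n\in S_t$ and $\alpha_n=-1/N$ otherwise. Thus $\sum_n|\alpha_n|\le2(1-|S_t|/N)$, including when $S_t$ is empty. Each update consists of $K$ steps with fresh mini-batches, so $\mathbb E\big[\|\Delta\boldsymbol w_{n,t}\|\,\big|\,S_t\big]\le\eta KG$. Therefore $\mathbb E\|\boldsymbol\epsilon_t\|\le2\eta KG\rho_t$, and

$$
\frac1T\sum_{t=1}^T\mathbb E\|\boldsymbol a_t\|\le2\eta KG\sum_{t=1}^T\Big(1-\frac tT\Big)\rho_t .
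\tag{12}
$$

*3) Local drift:* Any differentiable function satisfying (4), and in particular $F$, obeys the co-coercivity inequality [12, Theorem 2.1.5]

$$
\|\nabla F(\boldsymbol x)-\nabla F(\boldsymbol y)\|^2\le L\langle\nabla F(\boldsymbol x)-\nabla F(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle .
$$

Expanding the square then shows that $\Phi(\boldsymbol x)=\boldsymbol x-\eta\nabla F(\boldsymbol x)$ is $1$-Lipschitz.

Fix $n$ and $t$. Let $\boldsymbol v_0=\boldsymbol w_t$, $\boldsymbol v_k=\Phi(\boldsymbol v_{k-1})$, and $r_k=\big(\mathbb E\|\boldsymbol w_{n,t}^{(k+1)}-\boldsymbol v_k\|^2\big)^{1/2}$, so that $r_0=0$. With $\boldsymbol x=\boldsymbol w_{n,t}^{(k)}$, we have

$$
\boldsymbol w_{n,t}^{(k+1)}-\boldsymbol v_k=\big[\Phi(\boldsymbol x)-\Phi(\boldsymbol v_{k-1})\big]+\eta\big[\nabla F(\boldsymbol x)-\nabla F_n(\boldsymbol x)\big]+\eta\big[\nabla F_n(\boldsymbol x)-\boldsymbol g_{n,t}^{(k)}\big].
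$$

The last bracket is centered given the past. Applying Minkowski's inequality to the first two gives $r_k^2\le(r_{k-1}+\eta\sigma_g)^2+\eta^2\sigma_l^2$. By induction, $r_k\le\eta(k\sigma_g+\sqrt k\,\sigma_l)$, because

$$
(k\sigma_g+\sqrt{k-1}\,\sigma_l)^2+\sigma_l^2\le(k\sigma_g+\sqrt k\,\sigma_l)^2 .
$$

The point $\boldsymbol v_{k-1}$ is the same for all devices, and the mean minimizes the average squared distance. Thus, for $k\in[K]$,

$$
\mathbb E V_t^{(k)}\le\frac1N\sum_{n=1}^N\mathbb E\|\boldsymbol w_{n,t}^{(k)}-\boldsymbol v_{k-1}\|^2\le2\eta^2\big(K^2\sigma_g^2+K\sigma_l^2\big).
\tag{13}
$$

Substituting (12) and (13) into (11) proves (7). Setting $\eta=1/(4L\sqrt{KT})$ and using $1-t/T\le1$ gives (8). ∎

### B. Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, we let one device push the model away from the optimum before the others pull it back.

*1) Construction:* Fix a rational $\theta\in(0,1)$, and let $T\ge3$ tend to infinity through values for which $\theta T$ is an integer. Put $N=T$ and $\tau=\eta KT=\sqrt{KT}/(4L)$, so that $\tau\to\infty$. In dimension one, take exact gradients and

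$$
F_1=\dots=F_{N-1}=H,\qquad F_N(x)=-x,\qquad w_1=\tau+1/L .
$$

Assumptions 1–3 hold with $G=1$, $\sigma_l=0$, and $\sigma_g=2$. The minimizer of $F$ is $w^*=1/(L(N-1))$. Since $F(w^*)\le F(0)=0$, every $x$ satisfies

$$
F(x)-F(w^*)\ge\Big(1-\frac2N\Big)x-\frac1{2L}.
\tag{14}
$$

Schedule only device $N$ in the first $\theta T$ slots, and all devices except $N$ afterwards. Take constant positive channel gains, and powers so large that each scheduled packet is lost with probability at most $T^{-3}$. This strategy is feasible in the model of [1] with $N-1$ resource blocks and sufficiently large initial batteries. Moreover, $\frac1T\sum_t\rho_t\to\theta$.

*2) Left-hand side of (6):* Every local step has length at most $\eta$. Hence, all iterates stay at or above $w_1-\tau=1/L$, where $H'=1$. With probability at least $1-1/T$, no packet is lost. On this event, the global model rises by $\tau/T$ in each of the first $\theta T$ slots and falls by $\tau/T$ in each later slot. That is,

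$$
w_t=\frac1L+\tau\,\phi\Big(\frac{t-1}T\Big),\qquad\phi(u)=1+\theta-|u-\theta| ,
$$

and $\bar w_t^{(k)}\ge w_t-\tau/T$. Outside this event, the loss gap is still nonnegative. Therefore, (14) and the convergence of Riemann sums give

$$
\liminf_{T\to\infty}\frac\Gamma\tau\ge\int_0^1\phi(u)\,du=\frac12+2\theta-\theta^2 .
\tag{15}
$$

*3) Right-hand side of (6):* Divide each term by $\tau$. The first becomes $D^2/(2\tau^2)$, which tends to $1/2$. The second and third are zero, and the fourth tends to zero. The last becomes $\frac{4Lc}K\cdot\frac1T\sum_t\rho_t$, which tends to $4Lc\theta/K$.

If (6) always holds, comparison with (15) forces $2-\theta\le4Lc/K$. Letting $\theta\to0$ gives $c\ge K/(2L)$. Finally, $2L\ge K/(2L)$ is equivalent to $K\le4L^2$. ∎
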